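# Minimal Families of Perturbations for Variational Inequalities over Polyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

This paper determines how many right-hand-side parameters must be varied to decide whether a linear variational inequality over $\{x\in\mathbb R^n\mid Ax\le u\}$, $n\ge2$, keeps a locally unique solution under all small feasible perturbations of $u$. The constant term of the variational inequality varies freely throughout. However large the number $m$ of constraints, one explicit linear family with at most $2n-1$ parameters serves for every $A$, and for $m\ge2n+1$ no smaller linear family does. If the family may depend on $A$, then $2n-3$ parameters suffice. Our main result is that this number is also sharp for every $n\ge2$: for suitable matrices, each convex family of lower dimension overlooks the instability of some linear program. The proof shows that a sufficiently dense finite subset of a cube cannot be lifted to the vertex set of a $j$-neighborly polytope with fewer than $2j-1$ additional coordinates.

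*Key words:* variational inequality; sensitivity; coherent orientation; polyhedral convex set; neighborly polytope

*MSC2020 Subject Classification:* Primary: 90C31; Secondary: 49J40, 52B11, 90C33

---

**1. Introduction.** Our subject is the problem

$$0\in Mx+b-w+N_{S(u)}(x),\tag{1}$$

in which $M$ is an $n\times n$ matrix with $n\ge2$, the vectors $b$ and $w$ lie in $\mathbb R^n$, and $N_{S(u)}$ is the normal-cone operator of

$$S(u)=\{x\in\mathbb R^n\mid Ax\le u\},\qquad u\in\mathbb R^m.\tag{2}$$

The rows of $A$ are $a_1,\dots,a_m$, and $\operatorname{dom}S$ is the set of $u$ with $S(u)\neq\emptyset$. We write $\operatorname{pos}$ for the convex conical hull. Vectors in $\mathbb R^\nu$ are in *general position* if any $\nu$ or fewer of them are linearly independent.

An *instance* is a quadruple $(M,b,u_0,x_0)$ such that $x_0$ solves (1) for $(u,w)=(u_0,0)$. Let $U_0$ be a convex subset of $\operatorname{dom}S$ containing $u_0$. The instance is *stable relative to $U_0$* if some neighborhood of $x_0$ contains exactly one solution of (1) for every $(u,w)\in U_0\times\mathbb R^n$ near $(u_0,0)$. It is *stable* if this holds for $U_0=\operatorname{dom}S$.

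For a fixed right-hand side, Robinson [14] and Dontchev and Rockafellar [3] characterized this property. Lu and Robinson [11] did so for every convex $U_0$, by a determinantal condition that depends on $U_0$. They showed that when $U_0$ is a neighborhood of $u_0$ in $\operatorname{dom}S$, their condition is equivalent to the strong coherent orientation condition of [5, 12]. Such a neighborhood has dimension $m$. We ask how far that dimension can be reduced before the equivalence is lost.

Call a linear subspace $U$ of $\mathbb R^m$ a *test space* for $A$ if every instance that is stable relative to $(u_0+U)\cap\operatorname{dom}S$ is stable. Let $\kappa(A)$ be the least dimension of a test space. Translations of $S(u)$ can be absorbed in $w$, so $\kappa(A)\le m-\operatorname{rank}A$. The usual way to ensure that a parametrization is rich enough is likewise a rank condition, as in the ample parameterizations of [4]. We know of no earlier bound that is independent of $m$. We prove that

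$$\max_A\kappa(A)=2n-3,$$

where $A$ ranges over all matrices with $n$ columns. We also prove that for $m\ge 2n+1$, the least dimension of a common test space for all $m\times n$ matrices is $2n-1$.

When the rows of $A$ are in general position, test spaces correspond exactly to neighborly liftings of those rows. Neighborliness has appeared in a different uniqueness question, the recovery of sparse nonnegative vectors (Donoho and Tanner [2]). Once the correspondence is established, our upper bounds follow from known constructions: the cyclic polytopes (Gale [6]) and the double lexicographic liftings of Padrol [13] and Gonska and Padrol [7, Theorem 5.5].

The main work is the lower bound $2n-3$. The closest earlier result is that of Leroux and Rademacher [10, Theorems 4.4 and 4.15]. They observed that $2j-1$ additional polynomial coordinates make generic finite subsets of $\mathbb R^d$ $j$-neighborly. They also proved that a $d$-dimensional algebraic variety whose generic finite subsets are $j$-neighborly needs ambient dimension $d+2j-1$. That result does not apply here, because a test space is chosen after the finitely many rows are known. Its coordinates need not be algebraic or have any controlled continuity, and they may have widely different orders of magnitude. Theorem 4.1 proves the same bound for arbitrary liftings of any sufficiently dense finite set. Its proof uses compactness and gives no explicit bound on the number of points required.

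Section 2 relates test spaces to neighborliness and builds the unstable instances. Section 3 constructs small test spaces and settles the case of a common test space. Section 4 proves the lower bound for test spaces depending on $A$. Section 5 shows that test spaces also decide Lipschitzian stability of nonlinear variational inequalities.

**2. Active sets and neighborly subspaces.** Let $\mathcal J(u)$ be the collection of index sets that occur as the active set at some point of $S(u)$. Given an instance, let $I_0$ be the active set of $x_0$ in $S(u_0)$. As in [11], a *spanning set* is a subset $I$ of $I_0$ with

$$-(Mx_0+b)\in\operatorname{pos}\{a_i\mid i\in I\}.$$

In particular, $I_0$ is a spanning set. Write $A_I$ for the submatrix with rows in $I$. Put $D(I)=\det(E^TME)$, where the columns of $E$ form an orthonormal basis of $\ker A_I$, with $D(I)=1$ if $\ker A_I=\{0\}$.

THEOREM 2.1 (Lu and Robinson [11, Theorem 4.2]). *An instance is stable relative to $U_0$ if and only if $D(I)$ has one and the same nonzero sign for all spanning sets $I$ in $\bigcup_{u\in U_0}\mathcal J(u)$. The local solution is then Lipschitzian and piecewise affine.*

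Every subset of $I_0$ becomes the active set of $x_0$ when the other components of $u_0$ are increased. Stability therefore means that $D$ has a common nonzero sign on all spanning sets. We also use Robinson's global theorem [14]: if $u\in\operatorname{dom}S$ and $D$ has a common nonzero sign on $\mathcal J(u)$, then (1) has exactly one solution for every $w$.

EXAMPLE 2.1. Let $A$ have rows $(1,-1)$, $(1,0)$, $(1,1)$. Take $M=0$, $b=(-1,0)$, $u_0=0$ and $x_0=0$, so that the unperturbed problem is to maximize $x_1$. The only spanning set with $D(I)\ne1$ is $\{2\}$, and it belongs to $\mathcal J(u)$ exactly when $2u_2<u_1+u_3$. The instance is thus stable relative to an entire halfspace. Perturbation along the single direction $(1,0,1)$ reveals its instability by producing an optimal edge.

Let $X$ be a finite set and $V$ a subspace of $\mathbb R^X$. We say that $V$ *exposes* $I\subset X$ if some $f\in V$ is zero on $I$ and positive elsewhere. We call $V$ *$j$-neighborly* if it exposes every set with at most $j$ elements. By considering slack vectors $u-Ax$, we see that for a subspace $U$ of $\mathbb R^m$,

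$$I\in\bigcup_{u\in U}\mathcal J(u)\iff U+\operatorname{im}A\text{ exposes }I.\tag{3}$$

The next lemma is standard in the theory of neighborly polytopes.

LEMMA 2.1. *The following are equivalent:*

(i) *$V$ is $j$-neighborly.*

(ii) *For each $I$ with $|I|\le j$, some $f\in V$ is negative on $I$ and positive elsewhere.*

(iii) *Every nonzero $\lambda\in V^\perp$ has more than $j$ negative components.*

PROOF. If $f$ exposes $I$ and $g$ exposes $\emptyset$, then $f-\epsilon g$ satisfies (ii) for small $\epsilon>0$. If (ii) holds and $\lambda\ne0$ has at most $j$ negative components, take $I$ to be their index set. Then $\langle\lambda,f\rangle>0$, which proves (iii). Finally, if $V$ does not expose $I$, Motzkin's theorem of the alternative gives a nonzero $\lambda\in V^\perp$ that is nonnegative off $I$. Hence (iii) implies (i). $\square$

PROPOSITION 2.1. *Let $U$ be a subspace of $\mathbb R^m$. Suppose that whenever $I$ indexes at most $n-1$ linearly independent rows, $U+\operatorname{im}A$ exposes a set $J\supset I$ with $\ker A_J=\ker A_I$. Then $U$ is a test space for $A$.*

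PROOF. Take an instance that is stable relative to $(u_0+U)\cap\operatorname{dom}S$. Since $I_0\in\mathcal J(u_0)$, we have $D(I_0)\ne0$. We show that $D(K)$ has the same sign for every spanning set $K$. If $\ker A_K=\{0\}$, then $D(K)=D(I_0)=1$.

Otherwise, Carathéodory's theorem followed by extension to a basis gives a spanning set $I\subset K$ with independent rows and $\ker A_I=\ker A_K$. Thus $|I|\le n-1$. Let $u-Ax$, with $u\in U$, expose the corresponding set $J$. The point $x_0+x$ belongs to $S(u_0+u)$ and has active set $I_0\cap J$. This set lies between $I$ and $J$, so it is a spanning set and $D(I_0\cap J)=D(K)$. Theorem 2.1 gives the assertion. $\square$

In the other direction, an instability can be confined to one prescribed active set.

PROPOSITION 2.2. *Let $I$ be a proper subset of $\{1,\dots,m\}$ such that for every $i\notin I$ the rows indexed by $I\cup\{i\}$ are linearly independent. Let $U$ be a subspace such that $U+\operatorname{im}A$ does not expose $I$, and let $U_0\subset U\cap\operatorname{dom}S$ be convex with $0\in U_0$.*

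(i) *For some positive semidefinite $M$, not necessarily symmetric, the instance $(M,0,0,0)$ is stable relative to $U_0$ but is not stable. Moreover, (1) then has exactly one solution for every $(u,w)\in U_0\times\mathbb R^n$.*

(ii) *If $|I|=n-1$, then for some $b$ the linear programming instance $(0,b,0,0)$ is stable relative to $U_0$ but is not stable.*

PROOF. By (3), $I$ does not belong to $\mathcal J(u)$ for any $u\in U_0$.

For (i), choose a unit vector $\xi\in\ker A_I$ with $\langle a_i,\xi\rangle\ne0$ for all $i\notin I$. Put $\eta=\sum_{i\in I}a_i$ and define

$$Mx=x-\langle\xi,x\rangle\xi+\langle\xi,x\rangle\eta-\langle\eta,x\rangle\xi.$$

Then $\langle x,Mx\rangle=\|x\|^2-\langle\xi,x\rangle^2\ge0$, so $D(K)\ge0$ for every $K$. Equality holds exactly when $Mx\perp\ker A_K$ for some nonzero $x\in\ker A_K$. Such an $x$ must be a multiple of $\xi$, and $M\xi=\eta$. Thus $D(K)=0$ exactly when $K\subset I$ and $\eta\in\operatorname{span}\{a_i\mid i\in K\}$, that is, when $K=I$. All index sets are spanning sets for this instance. Theorem 2.1 and Robinson's global theorem now give (i).

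For (ii), choose $-b\in\operatorname{pos}\{a_i\mid i\in I\}$ outside each of the finitely many row spaces of matrices $A_K$ that do not contain the row space of $A_I$. Every spanning set other than $I$ then has rank $n$, and so has $D=1$. Since $D(I)=0$, Theorem 2.1 applies again. $\square$

The instability in (i) can be made robust at the cost of semidefiniteness. Replacing $M$ by $M-\epsilon\xi\xi^T$ for small $\epsilon>0$ gives $D(I)=-\epsilon$ and leaves the other determinants positive. These signs persist for all nearby matrices.

Propositions 2.1 and 2.2(i) together yield a characterization.

COROLLARY 2.1. *If $m\ge n$ and the rows of $A$ are in general position, then $U$ is a test space for $A$ if and only if $U+\operatorname{im}A$ is $(n-1)$-neighborly.*

**3. Test spaces of small dimension.** We first consider spaces chosen without knowledge of $A$.

THEOREM 3.1. *The space*

$$U^*=\{(p(1),\dots,p(m))\mid p\text{ is a polynomial of degree at most }2n-2\}$$

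*is a test space for every $m\times n$ matrix. If $m\ge2n+1$, every subspace with this property has dimension at least $2n-1$.*

PROOF. For $|I|\le n-1$, the polynomial $\prod_{i\in I}(t-i)^2$ exposes $I$. The first assertion follows from Proposition 2.1.

Let $U$ be a test space for all $m\times n$ matrices. We claim that

$$\text{no }\lambda\in U^\perp\text{ has at least two positive and at most }n-1\text{ negative components.}\tag{4}$$

Suppose that $\lambda$ does, and let $I$ index its negative components. For each $i\notin I$, the support of $\lambda$ is not contained in $I\cup\{i\}$. The equation $A^T\lambda=0$ therefore allows the rows indexed by $I\cup\{i\}$ to be prescribed freely. Consequently, a generic solution $A$ of that equation satisfies the independence hypothesis of Proposition 2.2. As $\lambda$ is orthogonal to $U+\operatorname{im}A$, this space cannot expose $I$. Hence $U$ is not a test space for $A$, and (4) follows.

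Write $U=\operatorname{im}B$, so that $U^\perp$ consists of the linear dependences among the rows of $B$. Call two nonzero rows *twins* if they lie on the same ray. By (4), $B$ cannot have two zero rows, a zero row together with a pair of twins, or three rows on one ray. If $n\ge3$, it cannot have two disjoint pairs of twins either. Since $m\ge2n+1$, in all cases we can select $2n-1$ nonzero rows on distinct rays.

Suppose these rows had a nonzero dependence. Choose its sign so that it has at least as many positive as negative coefficients. It has at most $n-1$ negative coefficients, so by (4) it has just one positive coefficient. It then describes a zero row or a pair of twins, which is impossible. Thus $\operatorname{rank}B\ge2n-1$. $\square$

Knowledge of $A$ saves two parameters. The following lemma is a version of the lifting construction in [7, 13].

LEMMA 3.1. *Let $V\subset\mathbb R^{\{1,\dots,r\}}$ be $j$-neighborly, with $j\ge0$. For large $\Omega$, the span of $V$ and the functions $l\mapsto\Omega^l$ and $l\mapsto\Omega^{2l}$ is $(j+1)$-neighborly.*

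PROOF. Let $|I|=j+1$ and $q=\max I$. Choose $f\in V$ negative on $I\setminus\{q\}$ and positive elsewhere, and set

$$g(l)=f(l)+2f(q)\bigl(\Omega^{2(l-q)}-2\Omega^{l-q}\bigr).$$

Then $g(q)<0$, and $g(l)>0$ for $l>q$ when $\Omega\ge2$. For $l<q$ we have $g(l)\to f(l)$ as $\Omega\to\infty$. There are finitely many $I$, so Lemma 2.1(ii) holds for large $\Omega$. $\square$

THEOREM 3.2. *Every matrix $A$ with $n$ columns satisfies $\kappa(A)\le2n-3$.*

PROOF. Let $d_1,\dots,d_r$ be the distinct unit vectors $a_i/\|a_i\|$ obtained from nonzero rows. The constants and the functions $l\mapsto\langle d_l,x\rangle$ span a $1$-neighborly space, because $l\mapsto1-\langle d_l,d_q\rangle$ exposes $\{q\}$. Apply Lemma 3.1 a total of $n-2$ times. The result is an $(n-1)$-neighborly space spanned by the functions $\langle d_l,x\rangle$ and $2n-3$ others.

Map a function $f$ to $\tilde f\in\mathbb R^m$ by putting $\tilde f_i=\|a_i\|f(l)$ if $a_i/\|a_i\|=d_l$, and $\tilde f_i=0$ if $a_i=0$. The function $\langle d_l,x\rangle$ is mapped to $Ax$. Let $U$ be spanned by the images of the other $2n-3$ functions. If $I$ indexes at most $n-1$ independent rows, then $U+\operatorname{im}A$ exposes the index set of all rows that are zero or are positive multiples of rows in $I$. Proposition 2.1 completes the proof. $\square$

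**4. Necessity of $2n-3$ parameters.** A subset of $[0,1]^d$ is *$\epsilon$-dense* if every point of the cube is within distance $\epsilon$ of it. We will show that a $j$-neighborly space containing the affine functions on a sufficiently dense set has dimension at least $d+2j$.

The proof must use more than the ordering of the coordinates. Starting with the constants, apply Lemma 3.1 with $d$ arbitrary orderings of a finite set. This produces points in $\mathbb R^d$ whose coordinates have those orderings, and whose affine functions lie in a $d$-neighborly space of dimension at most $2d+1$. For a dense set we will need dimension $3d$.

A *circuit* of a family of vectors is a nonzero linear dependence with minimal support. Every nonzero dependence $\lambda$ is a sum of circuits that *conform* to it, meaning that each of their nonzero coefficients has the same sign as in $\lambda$ (Rockafellar [15]). For vectors in general position in $\mathbb R^\nu$, any $\nu+1$ of them support a circuit, unique up to scale and with no zero coefficient, and there are no other circuits.

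We need three lemmas. The first is a consequence of the theorem of Anderson and Klee [1] on singular points of convex sets. We include the short argument.

LEMMA 4.1. *Let $E$ be a compact subset of a Euclidean affine space, and suppose that some affine image of $E$ in $\mathbb R^d$ has positive Lebesgue measure. Then for some $p\in E$, the cone $\operatorname{cl}\operatorname{pos}(E-p)$ contains a $d$-dimensional subspace.*

PROOF. Identify the space with $\mathbb R^q$ and put $K=\operatorname{conv}E$. If the conclusion fails at $p$, then the polar cone $N_K(p)$ has dimension at least $q-d+1$. Its translate $p+N_K(p)$ therefore meets a flat obtained by assigning rational values to $q-d+1$ coordinates. The Euclidean projector onto $K$ maps a point of this flat to $p$.

There are countably many such flats, each of dimension $d-1$, and the projector is Lipschitzian. If the conclusion failed at every $p\in E$, every affine image of $E$ in $\mathbb R^d$ would have measure zero. $\square$

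The second lemma adapts the familiar Ramsey argument for finding cyclic polytopes in large point sets; see [9].

LEMMA 4.2. *Given $\nu$ and $h$, there is $t$ with the following property. Let $Z,Y_-,Y_+$ be disjoint parts of a family in general position in $\mathbb R^\nu$. Suppose that $|Z|\le h$ and that each of $Y_\pm$ is linearly ordered and has $t$ elements. For integers $e_\pm\ge0$ with $e_-+e_+\le\nu$, there are $G_\pm\subset Y_\pm$ with $|G_\pm|=e_\pm$ such that every circuit $\lambda$ satisfying*

$$G_-\cup G_+\subset\operatorname{supp}\lambda\subset G_-\cup G_+\cup Z$$

*alternates in sign along $G_-$ and along $G_+$.*

PROOF. Order $Z$. Color each pair of subsets $G'_\pm\subset Y_\pm$ of sizes $(e_--1,e_+)$ by the signs of all determinants $\det(G'_-,G'_+,Z')$. Here $Z'$ ranges over the subsets of $Z$ of the appropriate size, and each block of columns is in increasing order. There are at most $2^{2^h}$ colors.

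For large $t$, the product Ramsey theorem [8] gives subsets of $Y_-$ and $Y_+$, of any prescribed size, on which this color is constant. Repeat the argument within them for the sizes $(e_-,e_+-1)$, omitting either step if a size is negative. Choose $G_\pm$ in the resulting subsets. Alternation follows from Cramer's rule. $\square$

The third lemma handles an exceptional case in the main proof.

LEMMA 4.3. *Every set of positive measure in $\mathbb R^d$ contains $5d$ points with the following property. Let $Z$ be a sufficiently small perturbation of these points, with the vectors $(1,z)$, $z\in Z$, in general position. Then no functions $\theta_-,\theta_+\in\mathbb R^Z$ satisfy both of the following for all circuits $\lambda$ of these vectors:*

(i) *If $\lambda$ has exactly one negative coefficient, both numbers $\langle\lambda,\theta_\pm\rangle$ are positive.*

(ii) *If $\lambda$ has exactly two negative coefficients, at least one of those numbers is positive.*

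PROOF. Consider $5d$ distinct points consisting of the vertices of a $d$-simplex $\Sigma$, a point $o\in\operatorname{int}\Sigma$, and pairs $v_l^\pm$ for $l=1,\dots,2d-1$. We impose two requirements:

(a) The midpoint of $[v_l^-,v_l^+]$ lies in $\operatorname{int}\Sigma$, while $\frac13v_l^-+\frac23v_l^+\notin\Sigma$.

(b) For any $d$ of the pairs, the interior of their convex hull contains $o+3(\Sigma-o)$.

These hold if $o=0$ and $v_l^\pm=\pm v_l$, where the $v_l$ are in general position and have been multiplied by a large factor. The requirements are open and are invariant under translation and dilation. By magnifying around a Lebesgue density point, we can meet them within any set of positive measure. They then also hold for $Z$.

Suppose that $\theta_\pm$ satisfy (i) and (ii). By (a), each segment $[v_l^-,v_l^+]$ meets a facet of $\Sigma$ at a point of its middle third. This gives a circuit that is negative at $v_l^\pm$ and positive at the vertices of that facet. By (ii), one of $\theta_\pm$, say $\theta$, has positive inner product with at least $d$ of these circuits.

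Decomposition into conforming circuits and (i) show that $\theta$ is strictly convex on $Z$: if a point is a convex combination of other points, its value is less than the corresponding combination of values. By linear programming duality, we may add an affine function to arrange that $\theta(o)=0$ and that $\theta>0$ elsewhere.

Let $\gamma$ be the largest value of $\theta$ at a vertex of $\Sigma$. For each of the $d$ selected pairs,

$$\alpha\theta(v_l^-)+(1-\alpha)\theta(v_l^+)<\gamma\quad\text{for some }\alpha\in[\tfrac13,\tfrac23],$$

so $\theta(v_l^\pm)<3\gamma$. By (b), every vertex of $\Sigma$ equals $\frac23o+\frac13q$, with $q$ a convex combination of these $2d$ points. Hence $\theta<\gamma$ at every vertex, contrary to the definition of $\gamma$. $\square$

We can now prove the lifting bound. The proof separates the directions in which a lifting changes by unbounded factors from those in which it has a limit. Lemma 4.2 controls the former and Lemma 4.1 the latter.

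THEOREM 4.1. *For all integers $d,j\ge1$ there is $\epsilon(d,j)>0$ with the following property. If $X\subset[0,1]^d$ is finite and $\epsilon(d,j)$-dense, then every $j$-neighborly subspace of $\mathbb R^X$ containing the affine functions has dimension at least $d+2j$.*

PROOF. Put $k=2j-2$ and $\nu=d+1+k$, and suppose that the assertion is false. For each integer $r$, divide the cube into $r^d$ congruent cells. From a $1/(3r)$-dense counterexample, select one point in the interior of each cell to form $X_r$. Neighborliness passes to restrictions, so there are vectors

$$\phi_r(x)=(1,x,\beta_r(x))\in\mathbb R^\nu,\qquad x\in X_r,$$

whose coordinate functions span a $j$-neighborly space. By Lemma 2.1(ii), this property survives small changes in the points and in $\beta_r$. We may therefore assume that the vectors are in general position. By Lemma 2.1(iii),

$$\text{every circuit of }\phi_r(X_r)\text{ has more than }j\text{ negative coefficients.}\tag{5}$$

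Fix $t$ as in Lemma 4.2 for $h=5\nu^2$, and put $s=2t+3\nu+\nu2^{2t+\nu}$. We let $r\to\infty$, passing to subsequences when needed. We omit the index $r$ from $\phi_r$ and from the points $y_i$ below.

STEP 1: *A common pattern of magnitudes.* We find a nonempty set $P\subset\{0,\dots,\nu\}$, numbers $\delta\in(0,1)$ and $\epsilon_r\to0$, points $y_{\pm1},\dots,y_{\pm s}\in X_r$, and sets $E_r\subset X_r$ with $|E_r|\ge\delta r^d$, having the following property. For every choice of $y_0\in E_r$, the points $y_{-s},\dots,y_s$ are distinct, and for all $i_0<\dots<i_\nu$ the circuit

$$\sum_{l=0}^{\nu}\lambda_l\phi(y_{i_l})=0,\qquad\|\lambda\|_\infty=1,$$

satisfies

$$|\lambda_l|\ge\delta\quad(l\in P),\qquad|\lambda_l|\le\epsilon_r\quad(l\notin P).\tag{6}$$

By Ramsey's theorem, choose $R$ so that every coloring of the $(\nu+1)$-subsets of an $R$-set with $2^{\nu+1}$ colors has a monochromatic subset of size $2s+1$. Draw a uniformly random ordered $R$-tuple of distinct points of $X_r$. Let $\Xi_r$ list the absolute values of the normalized circuit coefficients of all its increasing subtuples of length $\nu+1$. These random vectors lie in a fixed compact set, so along a subsequence they converge in distribution to some $\Xi$.

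For each value of $\Xi$, color every subtuple by its set of nonzero positions. This set is nonempty because the largest entry is $1$. With positive probability, some fixed subset of $2s+1$ indices is monochromatic in some fixed color $P$. Hence, for small $\delta>0$, there is probability greater than $2\delta$ that in all subtuples of this subset the entries in $P$ exceed $\delta$ and the others vanish.

Replacing "vanish" by "are less than $\epsilon$" gives a relatively open set. That set has probability greater than $2\delta$ under $\Xi_r$ for all large $r$, and this remains true when $\epsilon=\epsilon_r$ tends to zero sufficiently slowly. By averaging, we can fix all but the middle point of the $(2s+1)$-tuple so that at least $2\delta(r^d-2s)$ choices of the middle point satisfy (6). These choices form $E_r$.

STEP 2: *A limiting configuration.* Put

$$c_-=\min P,\qquad c_+=\nu-\max P,\qquad c=c_-+c_+,\qquad\rho=\nu-c.$$

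A *frame* $\Gamma$ consists of $c_-$ indices in $[-s,-1]$ and $c_+$ indices in $[\rho+1,s]$. An index is *inside* $\Gamma$ if it is greater than all negative members of $\Gamma$ and less than all positive members. Let $Q_r^\Gamma:\mathbb R^\nu\to\mathbb R^\rho$ be the linear map that annihilates $\phi(y_g)$ for $g\in\Gamma$ and sends $\phi(y_1),\dots,\phi(y_\rho)$ to the standard basis.

For every $i$ inside $\Gamma$, including $i=0$ with any $y_0\in E_r$, we have

$$\phi(y_i)=\sum_{l=1}^\rho q_l\phi(y_l)+\sum_{g\in\Gamma}\omega_g\phi(y_g),\qquad
\|q\|_\infty\le\frac1\delta,\quad|\omega_g|\le\frac{\epsilon_r}{\delta},\tag{7}$$

where $q=Q_r^\Gamma\phi(y_i)$. This is trivial for $1\le i\le\rho$. Otherwise, consider the ordered set $\Gamma\cup\{1,\dots,\rho\}\cup\{i\}$. The index $i$ occupies position $\min P$ or $\max P$, while the members of $\Gamma$ occupy positions outside $P$. Thus (6) gives (7).

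Let $\Gamma_0$ be the frame formed by the $c_-$ smallest and $c_+$ largest indices, and write $Q_r=Q_r^{\Gamma_0}$. Every index either belongs to $\Gamma_0$ or is inside it, so all the vectors $Q_r\phi(y_i)$ are bounded. We may assume that for $i\ne0$ the points $y_i$ converge and $Q_r\phi(y_i)\to\bar y_i$. We may also assume that $Q_r\phi(E_r)\to\bar E$ and $E_r\to E_\infty$ in the Hausdorff metric, with compact limits. Every neighborhood of $E_\infty$ eventually contains the cells of all points of $E_r$. Therefore $E_\infty$ has measure at least $\delta$.

Let $\pi:\mathbb R^\rho\to\mathbb R^{d+1}$ be the linear map sending the $l$th basis vector to $\lim(1,y_l)$. Applying $Q_r$ to (7), and separately taking the first $d+1$ coordinates of (7), gives

$$Q_r^\Gamma\phi(y_i)-Q_r\phi(y_i)\to0,\qquad
\pi Q_r^\Gamma\phi(y_i)-(1,y_i)\to0.\tag{8}$$

These limits hold for every frame and every $i$ inside it, uniformly in $y_0\in E_r$. In particular, $\pi(\bar E)=\{1\}\times E_\infty$. Thus $\pi$ is onto, so $\rho\ge d+1$ and $c\le k$.

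We also claim that

$$\text{the vectors }\bar y_i,\quad 0<|i|\le s-\nu,\quad\text{are in general position in }\mathbb R^\rho.\tag{9}$$

Let $C$ be a set of $\rho$ nonzero indices inside $\Gamma_0$. Let $i$ be another such index, either smaller or larger than all members of $C$. By (6), the normalized circuit on $\Gamma_0\cup C\cup\{i\}$ has a coefficient of magnitude at least $\delta$ at $i$. Applying $Q_r$ and taking limits shows that $\bar y_i\in\operatorname{span}\{\bar y_l\mid l\in C\}$.

First apply this observation with $i=1,\dots,\rho$ and with $C=C_0$, the set of the $\rho$ smallest indices inside $\Gamma_0$. It shows that the vectors indexed by $C_0$ span $\mathbb R^\rho$. Then apply it with $i\in C_0$ and with any $\rho$ indices from (9) as $C$. This proves (9).

STEP 3: *A tangent subspace.* The set $\bar E$ lies in the hyperplane where the first component of $\pi$ equals $1$. Lemma 4.1 gives $p\in\bar E$ and a $d$-dimensional subspace

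$$T'\subset\operatorname{cl}\operatorname{pos}(\bar E-p).$$

The space $T=T'+\mathbb Rp$ has dimension $d+1$, so $\mathbb R^\rho/T$ has dimension $k-c$.

Among the indices with $\nu<|i|\le s-\nu$, choose $t$ negative ones and $t+k+1$ positive ones whose vectors $\bar y_i$ are together in general position modulo $T$. They can be chosen successively. Each choice has to avoid at most $2^{2t+\nu}$ proper subspaces of $\mathbb R^\rho$, and by (9) each of these contains fewer than $\nu$ candidates. Our value of $s$ leaves enough indices.

Let $Y_-$ consist of the negative indices chosen, $W$ of the $k+1$ smallest positive ones, and $Y_+$ of the remaining ones. Round each of $c_\pm$ up to an even integer $e_\pm$, and put $e=e_-+e_+$.

STEP 4: *The case $e\le k$.* Fix $W'\subset W$ with $|W'|=k-e+1$. Consider any set $H$ consisting of $e_--c_-$ indices from $Y_-$ and $e_+-c_+$ indices from $Y_+$. The $k-c+1$ vectors indexed by $W'\cup H$ span $\mathbb R^\rho/T$, and they have a dependence there with no zero coefficient. Choose its sign so that at most $(k-e)/2$ coefficients on $W'$ are negative. If $\tau_i^H$ denotes the sign of the coefficient at $i$, then

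$$T+\operatorname{span}\{\bar y_i\mid i\in H\}+\operatorname{pos}\{\tau_i^H\bar y_i\mid i\in W'\}=\mathbb R^\rho.$$

A finite list of vectors that positively spans a space continues to do so after small perturbations. Approximate a basis of $T'$ and its negative by elements of $\operatorname{pos}(\bar E-p)$, closely enough for all of the finitely many $H$. By Carathéodory's theorem, we obtain a single set $\bar Z\subset\bar E\setminus\{p\}$, with at most $2d\nu$ points, such that for every $H$,

$$\operatorname{pos}\bar Z+\mathbb Rp+\operatorname{span}\{\bar y_i\mid i\in H\}
+\operatorname{pos}\{\tau_i^H\bar y_i\mid i\in W'\}=\mathbb R^\rho.\tag{10}$$

Choose $p_r\in E_r$ and $Z_r\subset E_r$ whose images under $Q_r\phi$ converge, point by point, to $p$ and $\bar Z$. Apply Lemma 4.2 to the lifts of

$$Z=Z_r\cup\{p_r\}\cup\{y_i\mid i\in W'\}$$

and of the points indexed by $Y_\pm$. It gives index sets $G_\pm$ of sizes $e_\pm$, which we may take to be independent of $r$. Let $\Gamma$ consist of the $c_-$ smallest members of $G_-$ and the $c_+$ largest members of $G_+$. Let $H$ consist of their remaining members. Then $\Gamma$ is a frame, and $W'\cup H\cup\{0\}$ is inside it.

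By (8), for large $r$ equation (10) still holds when each limit vector is replaced by the corresponding image under $Q_r^\Gamma\phi$. Choose $i\in W'$ and express $-\tau_i^HQ_r^\Gamma\phi(y_i)$ by means of that equation. This gives a nonzero dependence among $\phi(Z)$ modulo

$$\operatorname{span}\{\phi(y_g)\mid g\in G_-\cup G_+\}.$$

Its negative coefficients can occur only at $p_r$ and at no more than $(k-e)/2$ indices of $W'$.

Take a conforming circuit in this quotient. The images of $\phi(Z)$ are in general position there, so the circuit involves $\nu-e+1$ points. It extends to a circuit in $\mathbb R^\nu$ on these points and $G_-\cup G_+$. Both $G_-$ and $G_+$ have even size, so alternation gives exactly $e/2$ negative coefficients on them. The total number of negative coefficients is at most

$$1+\frac{k-e}{2}+\frac e2=j,$$

contrary to (5).

STEP 5: *The case $e>k$.* The numbers $e$ and $k$ are even, and $e\le c+2\le k+2$. Hence $c=k$ and both $c_-$ and $c_+$ are odd. It follows that $\rho=d+1$ and that $\pi$ is invertible.

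Take $5d$ points of $E_\infty$ as in Lemma 4.3, and choose $Z_r\subset E_r$ converging to them. Apply Lemma 4.2 to $\phi(Z_r)$ and $Y_\pm$, this time with sizes $c_\pm$. The resulting sets $G_\pm$ form a frame $\Gamma$, which we may take to be independent of $r$.

By (8), for large $r$ each $\phi(z)$ with $z\in Z_r$ has a positive multiple $\psi(z)$ satisfying

$$\pi Q_r^\Gamma\psi(z)=(1,z'),\qquad z'-z\to0.$$

The kernel of $\pi Q_r^\Gamma$ is spanned by the vectors $\phi(y_g)$, $g\in\Gamma$, so the vectors $(1,z')$ are in general position. Expand $\psi(z)$ in the basis indexed by $\Gamma\cup\{1,\dots,\rho\}$. Let $\theta_\pm(z')$ be its coefficient at the first member of $G_\pm$.

Any circuit $\lambda$ of the vectors $(1,z')$ extends to a circuit in $\mathbb R^\nu$ whose support includes $\Gamma$. The coefficient of the extension at the first member of $G_\pm$ is $-\langle\lambda,\theta_\pm\rangle$. By alternation, its number of negative coefficients on $G_\pm$ is $(c_\pm-1)/2$, increased by one if $\langle\lambda,\theta_\pm\rangle>0$. Since $(c-2)/2=j-2$, condition (5) implies

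$$\#\{z'\mid\lambda_{z'}<0\}+\#\{\sigma\in\{-,+\}\mid\langle\lambda,\theta_\sigma\rangle>0\}\ge3.$$

Thus $\theta_\pm$ satisfy both conditions of Lemma 4.3. For large $r$ this is impossible, and the proof is complete. $\square$

Taking $d=j=n-1$ gives the main result on variational inequalities.

THEOREM 4.2. *Let $n\ge2$. Let $X\subset[0,1]^{n-1}$ be finite and $\epsilon(n-1,n-1)$-dense, with the vectors $(1,x)$, $x\in X$, in general position. Let $A$ have these vectors as its rows. Then $S(u)$ has nonempty interior for every $u$, and*

$$\kappa(A)=2n-3.$$

*Moreover, for each convex set $U_0\subset\mathbb R^m$ that contains $0$ and has dimension at most $2n-4$, both of the following exist:*

(i) *A linear programming instance $(0,b,0,0)$ that is stable relative to $U_0$ but is not stable.*

(ii) *An instance $(M,0,0,0)$, with $M$ positive semidefinite but not necessarily symmetric, that is stable relative to $U_0$ but is not stable, and for which (1) has exactly one solution for every $(u,w)\in U_0\times\mathbb R^n$.*

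PROOF. The point $(-\alpha,0,\dots,0)$ satisfies all constraints strictly for large $\alpha$. Put $U=\operatorname{span}U_0$. The space $U+\operatorname{im}A$ contains the affine functions on $X$ and has dimension at most $3n-4$. By Theorem 4.1, it is not $(n-1)$-neighborly.

An intersection of exposed sets is exposed, as one sees by adding the exposing functions. Every set with fewer than $n-1$ elements is an intersection of sets with $n-1$ elements. Hence some set with exactly $n-1$ elements is not exposed, and Proposition 2.2 supplies both instances. Taking $U_0$ to be a subspace shows that $\kappa(A)\ge2n-3$. Theorem 3.2 gives equality. $\square$

COROLLARY 4.1. *As $A$ ranges over the matrices with $n$ columns and at least $2n-1$ rows in general position, $\kappa(A)$ takes exactly the values $n-1,\dots,2n-3$.*

PROOF. A subspace of $\mathbb R^m$ of dimension at most $2n-2$ is orthogonal to some nonzero vector supported on at most $2n-1$ coordinates. That vector or its negative has at most $n-1$ negative components. Lemma 2.1 and Corollary 2.1 therefore give $\kappa(A)\ge n-1$. Equality holds for $m=2n-1$, since we may take $U$ complementary to $\operatorname{im}A$.

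If a row is appended while general position is retained, Corollary 2.1 shows that a test space $U$ yields the test space $U\times\mathbb R$. Thus $\kappa$ increases by at most one. Starting with $2n-1$ rows of the matrix in Theorem 4.2 and appending the others one at a time produces every stated value. Theorem 3.2 excludes larger ones. $\square$

**5. Nonlinear variational inequalities.** The same spaces decide stability for

$$0\in f(x)-w+N_{S(u)}(x),\tag{11}$$

where $f$ is continuously differentiable near a solution $x_0$ corresponding to $(u_0,0)$. Call this solution *Lipschitz stable relative to $U_0$* if, for $(u,w)\in U_0\times\mathbb R^n$ near $(u_0,0)$, problem (11) has a unique solution in a fixed neighborhood of $x_0$, and that solution is Lipschitzian in $(u,w)$.

We use the following case of [11, Theorem 5.2]. If $U_0$ is a polyhedral convex subset of $\operatorname{dom}S$ containing $u_0$, and the linearization at $x_0$ satisfies the determinantal condition of Theorem 2.1 for $U_0$, then $x_0$ is Lipschitz stable relative to $U_0$.

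THEOREM 5.1. *A subspace $U$ is a test space for $A$ if and only if, for all $f,u_0,x_0$ as above, Lipschitz stability relative to $(u_0+U)\cap\operatorname{dom}S$ implies Lipschitz stability relative to $\operatorname{dom}S$.*

PROOF. The "if" part follows from Theorem 2.1 by taking $f$ affine.

Conversely, let $U$ be a test space. Let $g(u,w)$ be the local solution of (11) relative to $U_0=(u_0+U)\cap\operatorname{dom}S$, with Lipschitz constant $\ell>0$. Write $Mx+b$ for the linearization of $f$ at $x_0$, and put $h(x)=f(x)-Mx-b$. Then $h(x_0)=0$, and $h$ has Lipschitz constant at most $1/(2\ell)$ on a small closed ball $B$ about $x_0$.

Shrink $B$ if necessary, and then take $(u,w)\in U_0\times\mathbb R^n$ sufficiently close to $(u_0,0)$. A point $x\in B$ solves (1) exactly when

$$x=g(u,w+h(x)).$$

The right side is a contraction of $B$ into itself. The linearized instance is therefore stable relative to $U_0$, and hence stable because $U$ is a test space. By Theorem 2.1 it satisfies the determinantal condition for the polyhedral convex set $\operatorname{dom}S$. The cited theorem completes the proof. $\square$

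Consequently, the sharp bounds of Theorems 3.1, 3.2 and 4.2 also hold for Lipschitz stability of (11).

## References

[1] R. D. Anderson and V. L. Klee, *Convex functions and upper semi-continuous collections*, Duke Mathematical Journal **19** (1952), 349–357.

[2] D. L. Donoho and J. Tanner, *Sparse nonnegative solution of underdetermined linear equations by linear programming*, Proceedings of the National Academy of Sciences **102** (2005), 9446–9451.

[3] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM Journal on Optimization **6** (1996), 1087–1105.

[4] A. L. Dontchev and R. T. Rockafellar, *Ample parameterization of variational inclusions*, SIAM Journal on Optimization **12** (2001), 170–187.

[5] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems*, Springer, New York, 2003.

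[6] D. Gale, *Neighborly and cyclic polytopes*, Proceedings of Symposia in Pure Mathematics **7** (1963), 225–232.

[7] B. Gonska and A. Padrol, *Neighborly inscribed polytopes and Delaunay triangulations*, Advances in Geometry **16** (2016), 349–360. Theorem numbers refer to arXiv:1308.5798.

[8] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey theory*, second edition, Wiley, New York, 1990.

[9] B. Grünbaum, *Convex polytopes*, second edition, Springer, New York, 2003.

[10] B. Leroux and L. Rademacher, *Algebraic $k$-sets and generally neighborly embeddings*, Discrete & Computational Geometry **67** (2022), 605–629. Theorem numbers refer to arXiv:1912.03875.

[11] S. Lu and S. M. Robinson, *Variational inequalities over perturbed polyhedral convex sets*, Mathematics of Operations Research **33** (2008), 689–711.

[12] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical programs with equilibrium constraints*, Cambridge University Press, 1996.

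[13] A. Padrol, *Many neighborly polytopes and oriented matroids*, Discrete & Computational Geometry **50** (2013), 865–902.

[14] S. M. Robinson, *Normal maps induced by linear transformations*, Mathematics of Operations Research **17** (1992), 691–714.

[15] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, Combinatorial Mathematics and Its Applications (R. C. Bose and T. A. Dowling, eds.), University of North Carolina Press, 1969, pp. 104–127.
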